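# The gradient projection method under uniform convexity in the phase variables

Claude

*Autonomous unpublished manuscript*

## Introduction

STRONG convergence of a minimization method in function space is usually deduced from uniform convexity. Levitin and Polyak [1, Theorem 5.1] proved it for the gradient projection method when the functional is uniformly convex, and also when the set is uniformly convex and the gradient does not vanish. Any positive modulus of convexity $\delta(\tau)$ will do. In optimal control, their theorem covers integrands that are uniformly convex in the control.

It does not cover one of their basic examples, the approximation of a given trajectory under pointwise constraints on the control. There the set is not uniformly convex, and the integrand $F(x,t)$ does not contain the control. The integrand is, however, often uniformly convex in the phase variables $x$. How much of this convexity is needed for the controls to converge strongly, and what rate does it give?

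We know of no earlier discussion of this question. The answer depends on the modulus, through a single integral. Write $\delta(\tau)=\tau^2/\kappa(\tau)$, with $\kappa\geqslant3$ continuous and non-increasing, and put

$$J(n)=\int_{1/n}^{1}\frac{d\tau}{\tau\ln^2\kappa(\tau)}.$$

We consider linear systems whose control matrix is Lipschitz and of full column rank, and integrands with a Lipschitz gradient. We prove the following.

1. If $J(\infty)=\infty$, the controls converge strongly from any admissible start. The constraints may be, for example, bounded boxes, balls or a fixed polytope. Nothing is assumed about the optimal control (Theorem 3.1).
2. Suppose the constraint is a fixed box, the initial control lies in $H^1$, and the solution has finitely many arcs satisfying mild regularity conditions. Then the error after $n$ steps is $O(e^{-cJ(n)})$, with $c>0$ independent of $\delta$. Singular arcs are allowed (Theorem 4.1).
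3. For every such modulus there is a problem with $dx/dt=u\in\mathbb R^{10}$, satisfying all these assumptions, in which the error for a constant step is at least $c_0e^{-C_0J(n)}$. Here $c_0$ and $C_0$ are absolute constants (Theorem 5.1).

Thus $J(\infty)=\infty$ is necessary and sufficient for strong convergence throughout this class. The modulus $\tau^2\exp(-\sqrt{\ln(1/\tau)})$ is enough, while no power $\tau^{2+\varepsilon}$ is. For strongly convex integrands with condition number of order $\kappa$, the worst-case error in the setting of statement 2 is a power of $1/n$ whose exponent has order $1/\ln^2\kappa$.

The closest results on pointwise constraints are those of Dunn [2] and of Preininger and Vuong [3]. They give strong convergence and rates for bang-bang solutions, and so exclude singular arcs. For constrained ill-posed least squares, the general theorem on this iteration gives weak convergence [4]. Strong convergence of gradient flows is known for even functionals [5]. Its failure for specially built maps, functionals and cones in abstract Hilbert space was discovered in [6–8]; see [9] for recent work. Theorem 5.1 borrows from those examples the idea of turning slowly through an orthogonal sequence.

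## 1. Statement of the problem

We minimize

$$f(u)=\int_0^TF(x(t),t)\,dt+\Phi(x(T)),\qquad \frac{dx}{dt}=A(t)x+B(t)u,\quad x(0)=x_0, \tag{1.1}$$

on $Q=\{u\in L_2:\ u(t)\in M_t\text{ for almost all }t\}$, where $x\in\mathbb R^m$ and $u\in\mathbb R^r$. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the norm of $L_2$. The space $H^1$ consists of the functions with derivative in $L_2$. The following conditions are assumed throughout.

(a) $A(t)$ is continuous. $B(t)$ satisfies a Lipschitz condition and has rank $r$ for every $t$.

(b) $\Phi$ is convex. The gradients $F_x$ and $\Phi'$ satisfy a Lipschitz condition in $x$ with constant $L$. The integrand is measurable in $t$, with $F(0,\cdot)\in L_1$ and $F_x(0,\cdot)\in L_2$.

(c) For all $x,y,t$,

$$F\Big(\frac{x+y}2,t\Big)\leqslant\frac{F(x,t)+F(y,t)}2-\delta(|x-y|),\qquad \delta(\tau)=\frac{\tau^2}{\kappa(\tau)},$$

where $\kappa\geqslant3$ is continuous and non-increasing on $(0,\infty)$.

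(d) The sets $M_t$ are non-empty, convex, compact, uniformly bounded and measurable in $t$. The affine hulls of all their faces are translates of subspaces from one countable family.

Every uniformly convex function has a modulus with $\delta(\tau)/\tau^2$ non-decreasing [10], so the form of $\delta$ in (c) is only a normalization. Condition (d) holds for boxes with bounded measurable limits, for a fixed polytope, and for bounded measurable families of strictly convex bodies. It is convenient to put

$$\Lambda(s)=\ln\kappa(e^{-s}),\qquad\text{so that}\qquad J(n)=\int_0^{\ln n}\frac{ds}{\Lambda^2(s)}.$$

The function $\Lambda$ is non-decreasing and exceeds 1.

The gradient of $f$ is $f'(u)=B^*p$, where $dp/dt=-A^*p-F_x$ and $p(T)=\Phi'(x(T))$. Let $M$ be a Lipschitz constant for it. The method of [1] is

$$u^{n+1}=P_Q(u^n-\alpha_nf'(u^n)),\qquad u^0\in Q,\qquad 0<\varepsilon_1\leqslant\alpha_n\leqslant\frac2{M+2\varepsilon_2},\quad\varepsilon_2>0. \tag{1.2}$$

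By (a) and (c), $f$ is strictly convex and has a unique minimum point $u^*$ on $Q$. We use the notation

$$f^*=f(u^*),\qquad h=f'(u^*),\qquad v^n=u^n-u^*,\qquad\varphi_n=f(u^n)-f^*.$$

It is shown in [1] that $\varphi_n$ decreases to zero and $v^n\to0$ weakly. The minimum condition reads

$$(h(t),u-u^*(t))\geqslant0\quad\text{for all }u\in M_t\text{ and almost all }t. \tag{1.3}$$

Unless stated otherwise, $C$ denotes constants depending only on $A,B,T,L,\varepsilon_1,\varepsilon_2$. Let $y=Sz$ solve $y'=Ay+Bz$, $y(0)=0$. Conditions (b) and (c) give

$$\int_0^T\delta(|Sz|)\,dt\leqslant f(u^*+z)-f^*-(h,z)\leqslant C\max_t|Sz(t)|^2. \tag{1.4}$$

A convex function whose gradient has Lipschitz constant $L$ satisfies
$$|\Phi'(x)-\Phi'(y)|^2\leqslant2L[\Phi(x)-\Phi(y)-(\Phi'(y),x-y)].$$
Applying this to $\Phi$ and $F$, and using the equation for $p$, we obtain

$$\|f'(u)-h\|_{H^1}^2\leqslant C(f(u)-f^*),\qquad u\in Q. \tag{1.5}$$

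## 2. Auxiliary estimates

Both convergence theorems rest on two facts. First, to move a distance $d$ between steps $k$ and $n$, the method must spend an amount of order $d^2/\ln(n/k)$ of a decreasing quantity $W_n$. Second, by step $n\approx k\kappa(1/k)$ the error has become almost orthogonal to every function that varies slowly on the scale $k^{-1/2}$.

Put $d_n=\|u^{n+1}-u^n\|$. For $u\in Q$, the projection inequality and the properties of $f$ give

$$2\alpha_n(f'(u^n),u^{n+1}-u)\leqslant\|u^n-u\|^2-\|u^{n+1}-u\|^2-d_n^2,$$
$$f(u^{n+1})-f(u)\leqslant(f'(u^n),u^{n+1}-u)+\tfrac12Md_n^2.$$

Taking first $u=u^n$ and then an arbitrary $u\in Q$, we find

$$\varepsilon_2d_n^2\leqslant\varphi_n-\varphi_{n+1}, \tag{2.1}$$
$$\|u^{n+1}-u\|^2\leqslant\|u^n-u\|^2+2\alpha_n(f(u)-f(u^{n+1}))+d_n^2. \tag{2.2}$$

*Lemma 2.1*

The sequence $W_n=\|v^n\|^2+\varphi_n/\varepsilon_2+\varepsilon_1n\varphi_n$ is non-increasing, and $\lim\|v^n\|^2=\lim W_n$. For $1\leqslant k<n$,

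$$\|v^n-v^k\|^2\leqslant C(W_k-W_n)\ln(n/k), \tag{2.3}$$
$$W_n\leqslant\|v^k\|^2+\varphi_k/\varepsilon_2\quad\text{if }n\geqslant2k. \tag{2.4}$$

*Proof.* Let $V_n=\|v^n\|^2+\varphi_n/\varepsilon_2$. By (2.1) and (2.2) with $u=u^*$, we have $V_{n+1}\leqslant V_n-2\varepsilon_1\varphi_{n+1}$. Hence

$$W_n-W_{n+1}\geqslant\varepsilon_1n(\varphi_n-\varphi_{n+1})\geqslant\varepsilon_1\varepsilon_2\,nd_n^2.$$

Now (2.3) follows from $(\sum d_j)^2\leqslant\sum jd_j^2\cdot\sum j^{-1}$, with summation over $k\leqslant j<n$. Also $V_n+2\varepsilon_1(n-k)\varphi_n\leqslant V_k$, which gives (2.4). Finally, (2.4) and $\|v^n\|^2\leqslant W_n$ show that the two limits coincide.

This is a discrete form of the usual Lyapunov function for gradient flows; see [11, Section 2]. Related bounds on path length, containing the square root of a logarithm, appear in [12].

For $0<\theta<1$ let $N(k)=\lceil\theta^{-4}k\kappa(1/k)\rceil$. Since $\Lambda\geqslant1$ is non-decreasing,

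$$\ln\frac{2N(k)}k\leqslant C_\theta\Lambda(\ln k),\qquad J(2N(k))-J(k)\leqslant\frac{C_\theta}{\Lambda(\ln k)}, \tag{2.5}$$

where $C_\theta$ depends only on $\theta$.

*Lemma 2.2*

Let $I\subset[0,T]$ be an interval, $k\geqslant\max\{\theta^{-8},|I|^{-2}\}$ and $U\geqslant\max\{\sqrt{W_k},k^{-1/4}\}$. Let $w\in H^1(I)$ satisfy $\|w\|\leqslant KU$ and $\|w'\|\leqslant K\sqrt k\,U$. Then

$$\Big|\int_I(w,v^{N(k)})\,dt\Big|\leqslant CK\theta U^2.$$

*Proof.* Let $n=N(k)$, $y=Sv^n$ and $\tau=\theta^2U/\sqrt k$. Then $\tau\geqslant1/k$. Since $|y|^2\leqslant\tau^2+\kappa(\tau)\delta(|y|)$ and $\varphi_n\leqslant U^2/(\varepsilon_1n)$, we obtain from (1.3) and (1.4)

$$\|y\|^2\leqslant T\tau^2+\kappa(1/k)\varphi_n\leqslant C\theta^4U^2/k.$$

Moreover $\|y'\|\leqslant C\|v^n\|\leqslant CU$. Therefore

$$\max|y|^2\leqslant2\|y\|\|y'\|\leqslant\frac{C\theta^2U^2}{\sqrt k},\qquad\max|w|^2\leqslant\frac{\|w\|^2}{|I|}+2\|w\|\|w'\|\leqslant3K^2\sqrt k\,U^2.$$

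By (a), $v^n=B^+(y'-Ay)$, where $B^+=(B^*B)^{-1}B^*$ satisfies a Lipschitz condition. We integrate by parts. The boundary terms are at most $CK\theta U^2$, and the remaining integral is at most $C(\|w\|+\|w'\|)\|y\|\leqslant CK\theta^2U^2$.

## 3. Strong convergence

*Theorem 3.1*

Let conditions (a)–(d) hold, and let

$$\int_0^1\frac{d\tau}{\tau\ln^2(\tau^2/\delta(\tau))}=\infty. \tag{3.1}$$

Then, for every $u^0\in Q$, the sequence (1.2) converges strongly to $u^*$.

*Proof.* In this proof $C$ may also depend on the bound for the sets $M_t$. Fix $0<\gamma<1$. We first construct functions $w^n\in H^1$ such that

$$\limsup_{n\to\infty}\|v^n-w^n\|^2\leqslant C\gamma,\qquad|w^n|\leqslant C,\qquad|dw^n/dt|\leqslant C\sqrt n/\gamma. \tag{3.2}$$

Let $E_t$ be the subspace of vectors $e$ such that $u^*(t)\pm\eta e\in M_t$ for some $\eta>0$. It is parallel to the smallest face of $M_t$ containing $u^*(t)$. By (1.3), $h(t)\perp E_t$.

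For a fixed subspace and a fixed $\eta$, the set of $t$ at which $M_t-u^*(t)$ contains the $\eta$-ball of that subspace is measurable. Hence, by (d), there are finitely many disjoint measurable sets $G_j$, subspaces $E_j$ and a number $\eta>0$ with two properties. The $G_j$ cover $[0,T]$ apart from a set of measure at most $\gamma$. For $t\in G_j$, we have $E_t=E_j$, and $M_t-u^*(t)$ contains the $\eta$-ball of $E_j$. Let $\pi_j$ be the orthogonal projection onto $E_j$.

We use Visintin's theorem [13]: if functions with values in closed convex sets $K_t\subset\mathbb R^r$ converge weakly in $L_1$, and the limit is an extreme point of $K_t$ for almost all $t$, then they converge strongly in $L_1$. On $G_j$ take $K_t=(1-\pi_j)(M_t-u^*(t))$. If $\pm e\in K_t$, then the cone generated by $M_t-u^*(t)$, which contains $E_j$, contains $\pm e$. Thus $e\in E_j\cap E_j^\perp$, so zero is extreme in $K_t$. Since the $v^n$ are uniformly bounded,

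$$(1-\pi_j)v^n\to0\quad\text{in }L_2(G_j). \tag{3.3}$$

Divide $[0,T]$ into $\lceil\sqrt n\,\rceil$ cells of equal length $l$. Call a cell $I$ good if more than half of it lies in one $G_j$, and then put $I^\circ=I\cap G_j$. By the Lebesgue density theorem, the sets $I^\circ$ cover $[0,T]$ apart from measure at most $\gamma+o(1)$.

On a good cell let $\bar w^n$ be the mean of $\pi_jv^n$ over $I^\circ$, and on the other cells let $\bar w^n=0$. Put $z^n=\pi_jv^n-\bar w^n$ on each $I^\circ$, and $z^n=0$ elsewhere. Then

$$|z^n|\leqslant C,\qquad z^n(t)\in E_t,\qquad(v^n,z^n)=\|z^n\|^2.$$

The integral of $z^n$ over each cell is zero, so its primitive is bounded by $C/\sqrt n$. Consequently $z^n\to0$ weakly. Integrating by parts in the formula for $Sz^n$, we also get $\max|Sz^n|\leqslant C/\sqrt n$.

For all small $\varepsilon>0$, independently of $n$, the control $u=u^*-\varepsilon z^n$ belongs to $Q$. Since $(h,z^n)=0$, (1.4) gives $f(u)-f^*\leqslant C\varepsilon^2/n$. We sum (2.2) with this $u$ over the steps from $k$ to $n-1$ and use (2.1):

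$$\|v^n+\varepsilon z^n\|^2\leqslant\|v^k+\varepsilon z^n\|^2+C\varepsilon^2+\varphi_k/\varepsilon_2.$$

That is,

$$2\varepsilon\|z^n\|^2\leqslant\|v^k\|^2-\|v^n\|^2+2\varepsilon(v^k,z^n)+C\varepsilon^2+\varphi_k/\varepsilon_2.$$

Let $n\to\infty$ and then $k\to\infty$. Since $\|v^n\|$ has a limit, $\limsup\|z^n\|^2\leqslant C\varepsilon$. Hence $\|z^n\|\to0$, and with (3.3) we get $\limsup\|v^n-\bar w^n\|^2\leqslant C\gamma$.

Extend $\bar w^n$ by zero and let $w^n(t)$ be its mean over $[t,t+\gamma l]$. This alters it on a set of measure at most $\gamma T$, and (3.2) follows.

Suppose now that $\lim\|v^n\|^2=\rho>0$. Put $U=\max\{1,\sqrt{W_0}\}$. By (3.2) and Lemma 2.2, for all large $k$,

$$(v^k,v^{N(k)})\leqslant C\sqrt\gamma\,U+C\theta U^2/\gamma.$$

We choose $\gamma$, and then $\theta$, so that the right side is at most $\rho/4$. Then $\|v^{N(k)}-v^k\|^2\geqslant\rho$ for large $k$. By (2.3) and (2.5),

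$$W_k-W_{N(k)}\geqslant c\,[J(N(k))-J(k)]$$

with $c>0$ independent of $k$. Summing along $k,N(k),N(N(k)),\dots$, we find $J(\infty)<\infty$, contrary to (3.1).

*Note.* Comparison with a reflected point is the device used for even functionals in [5]. Here the problem has no symmetry, and only the rapidly oscillating part of the error is reflected.

## 4. Rate of convergence

To estimate the rate we assume some regularity of the solution and of the initial control.

*Theorem 4.1*

Let (a)–(c) hold, let $M_t$ be a fixed bounded box, and let $u^0\in Q\cap H^1$. Assume that:

(1) $[0,T]$ splits into $\nu$ intervals, on each of which $u^*\in H^1$ and each component $h_i$ is either identically zero or non-zero almost everywhere;

(2) $\operatorname{mes}\{t:0<|h_i(t)|\leqslant\eta\}=O(\eta^\mu)$ as $\eta\to0$ for all $i$, where $0<\mu\leqslant1$.

Then

$$\|u^n-u^*\|=O(e^{-cJ(n)}),$$

where $c>0$ depends only on $A,B,T,L,\varepsilon_1,\varepsilon_2,\nu,\mu$.

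*Proof.* Let $\beta=\mu/(2+2\mu)\leqslant\frac14$. For a constant $C_*\geqslant1$ to be chosen, put

$$U_k=k^{-\beta}\max\Big\{C_*,\ \max_{1\leqslant j\leqslant k}j^\beta\sqrt{W_j}\Big\}.$$

Then $U_k\geqslant\max\{\sqrt{W_k},k^{-1/4}\}$. Since $W_j$ is non-increasing,

$$U_n\leqslant\max\{(k/n)^\beta U_k,\sqrt{W_k}\}\leqslant U_k\qquad(n\geqslant k). \tag{4.1}$$

Consider first the parts of $v^k$ where $h_i\ne0$. By (1.3), $\sum_i\int|h_i||v_i^k|\,dt=(h,v^k)\leqslant\varphi_k=O(1/k)$. Splitting at $|h_i|=k^{-1/(1+\mu)}$ and using (2), we obtain

$$\sum_i\int_{h_i\ne0}|v_i^k|^2dt=O(k^{-2\beta}).$$

For large $C_*$, this sum is at most $(U_k/16)^2$ for all $k\geqslant1$.

Now let $h_i\equiv0$ on one of the intervals $I$. There $u_i^{j+1}$ is obtained by projecting $u_i^j-\alpha_j(f'(u^j)-h)_i$ onto a fixed segment. This operation does not increase the modulus of the derivative in $t$. By (1.5), with norms in $L_2(I)$,

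$$\Big\|\frac{dv_i^k}{dt}\Big\|\leqslant\Big\|\frac{du_i^*}{dt}\Big\|+\Big\|\frac{du_i^0}{dt}\Big\|+C\sqrt{\varphi_0}+C\sum_{j=1}^{k-1}\sqrt{\varphi_j}.$$

We take $C_*$ larger than the sum of the first three terms. Since $\sqrt{\varphi_j}\leqslant Ck^\beta U_kj^{-1/2-\beta}$, the right side is at most $C\sqrt k\,U_k$.

Apply Lemma 2.2 to each such pair $(i,I)$. For large $k$ and $n=N(k)$, we get

$$(v^k,v^n)\leqslant U_k^2/16+C\nu\theta U_k^2\leqslant U_k^2/8,$$

provided $\theta$ is small. The choice of $\theta$ does not depend on $C_*$ or $\delta$.

There are two cases. If $\|v^k\|^2\geqslant U_k^2/4$, then $(v^k,v^k-v^n)\geqslant U_k^2/8$, so $\|v^k-v^n\|\geqslant U_k/8$. By (2.3) and (2.5),
$$W_n\leqslant U_k^2\,(1-c_1/\Lambda(\ln k)).$$
If $\|v^k\|^2<U_k^2/4$, then (2.4) and $\varphi_k\leqslant U_k^2/(\varepsilon_1k)$ give $W_n\leqslant U_k^2/2$ for large $k$.

In either case, by (4.1) and (2.5),

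$$U_{2n}\leqslant\max\{2^{-\beta}U_k,\sqrt{W_n}\}\leqslant U_ke^{-c_2/\Lambda(\ln k)}\leqslant U_ke^{-c[J(2n)-J(k)]}.$$

The positive constants $c_1,c_2,c$ depend only on the quantities listed in the theorem. We iterate this inequality along $k_{j+1}=2N(k_j)$. Since $U_n$ is non-increasing and $J(k_{j+1})-J(k_j)\leqslant C_\theta$, we obtain $\|v^n\|\leqslant U_n=O(e^{-cJ(n)})$.

*Note.* Condition (2) is of the type used in [2, 3]. The difference is that $h_i$ may vanish on whole intervals, or everywhere.

## 5. Sharpness of the estimates

*Theorem 5.1*

There are absolute constants $L,c_0,C_0>0$ with the following property. Let

$$T=1,\quad m=r=10,\quad dx/dt=u,\quad x(0)=0,\quad\Phi=0,\quad M_t=[-1,1]^{10},\quad M=4L/\pi^2.$$

Given any $\kappa$ as in (c) and any constant step $0<\alpha<2/M$, there exist an integrand $F$ satisfying (b) and (c), continuous together with $F_x$, and a control $u^0\in Q\cap C^1$, such that $u^*=0$, $h=0$ and

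$$\|u^n-u^*\|\geqslant c_0e^{-C_0J(n)},\qquad n\geqslant1.$$

Here $M$ is a Lipschitz constant of $f'$, because $\|S\|=2/\pi$. The example satisfies the hypotheses of Theorem 4.1.

We shall prescribe the iterates and then find $F$ by convex interpolation, separately for each $t$. The error will pass from one oscillation to a faster one with little loss. To make this compatible with convexity at every $t$, we use oscillations $\psi$ for which $(\psi'',\psi)$ does not depend on the frequency.

Fix a smooth function $\chi$, positive on $(0,1]$, with $\chi(t)=t$ on $[0,\frac13]$ and $\chi=1$ on $[\frac23,1]$. In this section $C$ denotes absolute constants.

*Lemma 5.1*

For every sufficiently large $\omega$ there is a $C^2$ curve $\psi:[0,1]\to\mathbb R^2$ such that

$$\psi(0)=\psi'(1)=0,\quad(\psi'',\psi)=-\chi^2,\quad|\psi|\leqslant C\chi/\omega,\quad|\psi'|\leqslant C,\quad|\psi''|\leqslant C\omega\chi.$$

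In particular, $\|\psi'\|=\|\chi\|$.

*Proof.* Let $p_j(s)=1+b_j(1-s^2)_+^4$, where $b_j>0$ are given by $24b_0(1+b_0)=8b_1(1+b_1)=1$. On $[-1,1]$ the functions

$$V_0=1+p_0(p_0''+2p_0'/s),\qquad V_1=1+p_1p_1''$$

are even polynomials vanishing at zero. Both $p_j''$ and $p_j'/s$ are at least $-8b_j(1-s^2)^3$, so $V_j\geqslant1-(1-s^2)^3\geqslant s^2$. Thus $\sqrt{V_j}$ extends from $[0,1]$ to a smooth odd function. Put

$$y(t)=\frac{\chi(t)}\omega p_0(\omega t)\,p_1(\omega(1-t)),\qquad\vartheta(t)=\int_0^t\frac{\sqrt{\chi^2+yy''}}y\,dt,\qquad\psi=y(\cos\vartheta,\sin\vartheta).$$

Then $(\psi'',\psi)=yy''-y^2\vartheta'^2=-\chi^2$. We check the other assertions on three intervals.

For $s=\omega t\leqslant1$ we have $\vartheta'=\omega\sqrt{V_0(s)}/p_0(s)$. Hence $\psi=\omega^{-2}\Gamma_0(s)$ for a fixed smooth odd curve $\Gamma_0$, and $|\Gamma_0|+|\Gamma_0''|\leqslant Cs$.

For $s=\omega(1-t)\leqslant1$ we have $\vartheta'=\omega\sqrt{V_1(s)}/p_1(s)$. Hence $\psi$ is a rotation of $\omega^{-1}\Gamma_1(s)$ for a fixed smooth curve with $\Gamma_1'(0)=0$.

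In between, $y=\chi/\omega$ and $\vartheta'=\sqrt{\omega^2+\chi''/\chi}$. Here $|\psi'|\leqslant C$ and $|\psi''|\leqslant\omega\chi+C\leqslant C\omega\chi$.

Since $p_j\in C^3$, the pieces join to form a $C^2$ curve. The last assertion follows on integrating by parts.

*Lemma 5.2*

There is a $C^2$ curve $g(z)=(g_i(z))_{i\in\mathbb Z}$ on the unit sphere of $l_2$, with $g''$ bounded, $g_i\geqslant0$, and $g_i(z)=0$ for $|z-i|\geqslant1.1$. For some constants $\beta\geqslant1$ and $0<\Delta_0\leqslant1$ it satisfies $\beta^{-1}\leqslant|g'|^2\leqslant\beta$ and

$$\langle g'(z),g(z+\Delta)\rangle\geqslant0\ \ (\Delta\geqslant0),\qquad\langle g'(z),g(z+\Delta)\rangle\geqslant\frac\Delta{2\beta}\ \ (0\leqslant\Delta\leqslant\Delta_0),$$
$$1-\langle g(z),g(z+\Delta)\rangle\geqslant\frac{\Delta_0^2}{4\beta}\ \ (\Delta\geqslant\Delta_0).$$

*Proof.* Normalize the vector with components $(1.21-(z-i)^2)_+^3$. At least two of them are non-zero. By strict logarithmic concavity, over the non-zero components $g_i'(z)/g_i(z)$ increases strictly with $i$, and $g_i(z+\Delta)/g_i(z)$ does not decrease.

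The first fact shows that $g'\ne0$. The bounds on $g'$ and $g''$ follow, since increasing $z$ by 1 only shifts the indices. The two ratios have non-negative covariance with respect to the weights $g_i^2(z)$, and the first has mean zero. This is the first displayed inequality. The second follows from Taylor's formula. The third follows by integrating $\langle g'(s),g(z+\Delta)\rangle$ over $z\leqslant s\leqslant z+\Delta$.

The next lemma is a form of the interpolation theorem of [14, 15]. We include the explicit formula in order to see the dependence on $t$.

*Lemma 5.3*

Let the bounded families $X(\sigma),P(\sigma)\in\mathbb R^m$ and $Y(\sigma)\in\mathbb R$ satisfy, for all $\rho$ and $\sigma$,

$$D(\rho,\sigma)\equiv Y(\rho)-Y(\sigma)-(P(\sigma),X(\rho)-X(\sigma))\geqslant|P(\rho)-P(\sigma)|^2. \tag{5.1}$$

Put

$$\Psi(y)=\sup_\sigma\big[Y(\sigma)+(P(\sigma),y-X(\sigma))+|P(\sigma)|^2\big],\qquad F_1(x)=\min_y\big[\Psi(y)+\tfrac14|x-y|^2\big].$$

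Then $F_1$ is convex, its gradient has Lipschitz constant $\frac12$, and $F_1'(X(\rho))=P(\rho)$ for all $\rho$.

*Proof.* The first two assertions are standard for a Moreau envelope, whose gradient is $(x-y)/2$ at the minimizing $y$. At $y=X(\rho)-2P(\rho)$, the expression under the supremum equals

$$Y(\rho)-|P(\rho)|^2-D(\rho,\sigma)+|P(\rho)-P(\sigma)|^2.$$

By (5.1) it is greatest at $\sigma=\rho$. So $P(\rho)$ is a subgradient of $\Psi$ at $y$, and this $y$ is the minimizer for $x=X(\rho)$.

*Proof of Theorem 5.1.* Fix $K$ such that

$$\frac{K\Delta_0^2}{8\beta}\geqslant4\beta,\qquad2\beta(1+K)e^{-K}\leqslant\frac1{8\beta}. \tag{5.2}$$

Let $\lambda_0\geqslant K$ be a large absolute constant, and put $L=e^{3\lambda_0}$. The symbol $o(1)$ denotes quantities that tend to zero as $\lambda_0\to\infty$, uniformly in all other variables, including $\kappa$, $\alpha$ and $t$. We divide the integrand by $L$ and multiply the step by $L$. It is then enough to construct $F$ with modulus $\delta/L$ and Lipschitz constant 1 for $F_x$, for a given step $\alpha\leqslant5$.

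*1. The time scale.* Put $\lambda(\sigma)=\lambda_0$ for $\sigma\leqslant0$, and for $\sigma>0$ put

$$\lambda(\sigma)=\lambda_0+\min\Big\{\frac\sigma{10},\ \min_{0\leqslant\rho\leqslant\sigma}\Big[\frac{\Lambda(\rho/4)}3+\frac{\sigma-\rho}{10}\Big]\Big\}.$$

This is a Lipschitz function with $0\leqslant\lambda'\leqslant\frac1{10}$ and $\lambda\leqslant\lambda_0+\frac13\Lambda(\sigma/4)$. At almost every $\sigma>0$ where the last inequality is strict, $\lambda'=\frac1{10}$. Hence

$$\int_0^\sigma\frac{d\rho}{\lambda^2}\leqslant\frac{10}{\lambda_0}+36\int_0^{\sigma/4}\frac{ds}{\Lambda^2}. \tag{5.3}$$

Let $z(\sigma)=\int_0^\sigma d\rho/\lambda$, and let $\hat\sigma(z)$ be the inverse function. From now on $\sigma\geqslant\sigma_0=10\lambda_0$, so that $\lambda(\sigma)\leqslant\sigma/5$.

*2. The uniformly convex part.* Let $G(x)=\gamma(|x|)$, where $\gamma(0)=\gamma'(0)=0$ and $\gamma''(s)=64/(L\kappa(8s))$. The eigenvalues of $G''(x)$ lie between $\frac12\gamma''(|x|/2)$ and $\gamma''(|x|)$.

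At least half of any segment of length $\tau$ lies in the region $|x|\geqslant\tau/4$, where $G''\geqslant32/(L\kappa(\tau))$. The mean of $G$ at the ends of the segment exceeds its value at the midpoint by

$$\frac12\int_0^\tau\min\{s,\tau-s\}\frac{d^2G}{ds^2}\,ds\geqslant\frac12\cdot\frac{\tau^2}{16}\cdot\frac{32}{L\kappa(\tau)}=\frac{\delta(\tau)}L.$$

So $G$ has the required modulus. Also $|G''|\leqslant64/L\leqslant\frac12$ everywhere, and

$$|G''(x)|\leqslant64e^{-3\lambda(\sigma)}\quad\text{for }|x|\leqslant\tfrac18e^{-\sigma/4}. \tag{5.4}$$

*3. The trajectory.* Let $\omega_i=\exp(\frac12\hat\sigma(i-1.2))$. Call $i$ active at $\sigma$ if $|i-z(\sigma)|\leqslant1.15$. For such $i$,

$$0.05\lambda_0\leqslant\sigma-2\ln\omega_i\leqslant2.35\lambda(\sigma),\qquad\text{and hence}\quad\omega_i\geqslant e^{\sigma/4}. \tag{5.5}$$

Split $\mathbb R^{10}$ into five orthogonal planes. Let $\psi_i$ be the curve of Lemma 5.1 with $\omega=\omega_i$, placed in the plane with number $i$ modulo 5. Define

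$$R(\sigma)=R_0\exp\Big(-K\int_{\sigma_0}^\sigma\frac{d\rho}{\lambda^2}\Big),\qquad a(\sigma)=R(\sigma)g(z(\sigma)),\qquad b(\sigma)=\frac{a(\ln(e^\sigma+\alpha))-a(\sigma)}\alpha.$$

Only active indices occur in $a$, $b$ and their derivatives. For fixed $t$ put

$$X(\sigma)=\sum_ia_i(\sigma)\psi_i(t),\qquad q(\sigma)=\sum_ib_i(\sigma)\psi_i''(t),\qquad P=q-G'(X).$$

We choose the absolute constant $R_0>0$ so small that $|\sum_ia_i\psi_i'|\leqslant1$ and $|X(\sigma)|\leqslant\frac18e^{-\sigma/4}$.

A dot will denote differentiation with respect to $\sigma$. We have

$$\dot a=\frac R\lambda\Big(g'-\frac K\lambda g\Big),\qquad|\dot a|^2=\frac{R^2}{\lambda^2}\big(|g'|^2+o(1)\big),\qquad|\ddot a|\leqslant\frac{CR}{\lambda^2}\ \text{ almost everywhere}.$$

The vector $b(\sigma)$ is the mean of $e^{-\rho}\dot a(\rho)$ as $e^\rho$ ranges over $[e^\sigma,e^\sigma+\alpha]$. Therefore

$$|b-e^{-\sigma}\dot a|\leqslant Ce^{-2\sigma}R/\lambda,\qquad|\dot b+e^{-\sigma}\dot a|\leqslant Ce^{-\sigma}R/\lambda^2. \tag{5.6}$$

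*4. Scalar products.* Put

$$E(\sigma)=\chi^2e^{-\sigma}R^2/\lambda^2,\qquad\xi(\sigma)=\chi R\exp\big(-\tfrac12\hat\sigma(z(\sigma)-2.35)\big).$$

Both $e^\sigma E$ and $\xi$ are non-increasing. By Lemma 5.1 and (5.4)–(5.6),

$$|X|+|\dot X|\leqslant C\xi\leqslant C\lambda e^{1.175\lambda}\sqrt E,\qquad|q|+|\dot q|\leqslant Ce^{-\lambda_0/40}\sqrt E,$$
$$|P-q|+|\dot P-\dot q|\leqslant Ce^{-3\lambda}\xi.$$

In particular,

$$|P|+|\dot P|=o(\sqrt E). \tag{5.7}$$

Write $\bar E=E(\min\{\rho,\sigma\})$. Since $e^{-3\lambda}\xi^2=o(E)$, replacing $P$ by $q$ changes $(P(\sigma),X(\rho))$ by $o(\bar E)$. The same holds if either factor or both are differentiated. We claim that, for all $\rho,\sigma\geqslant\sigma_0$,

$$(P(\sigma),X(\rho))=-\chi^2e^{-\sigma}\langle\dot a(\sigma),a(\rho)\rangle+o(\bar E). \tag{5.8}$$

Suppose first that $|z(\rho)-z(\sigma)|\leqslant2.5$. The active indices then differ by less than 5, so distinct curves $\psi_i$ lie in orthogonal planes. By Lemma 5.1,

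$$(q(\sigma),X(\rho))=-\chi^2\langle b(\sigma),a(\rho)\rangle, \tag{5.9}$$

and likewise for the derivatives. Now (5.8) follows from (5.6).

Otherwise $\langle\dot a(\sigma),a(\rho)\rangle=0$, and it is enough to bound $|q(\sigma)||X(\rho)|$. If $\sigma>\rho$, then $\sigma-\rho\geqslant2.5\lambda(\rho)$, so $\sqrt{E(\sigma)}\leqslant e^{-1.25\lambda(\rho)}\sqrt{E(\rho)}$. If $\rho>\sigma$, then $\hat\sigma(z(\rho)-2.35)\geqslant\sigma+0.15\lambda(\sigma)$. In both cases the product is at most $C\lambda e^{-0.075\lambda}\bar E$, with $\lambda$ taken at the earlier instant. This proves (5.8).

The differentiated form of (5.9) gives $-(P,\dot X)=E\,(|g'|^2+o(1))$. We can therefore define $Y(\sigma)=-\int_\sigma^\infty(P,\dot X)\,d\rho$, and

$$E/(4\beta)\leqslant Y\leqslant2\beta E. \tag{5.10}$$

For the lower bound we integrate over $[\sigma,\sigma+1]$, where $R/\lambda$ changes by a factor $1+o(1)$.

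*5. Verification of (5.1).* There are three cases.

Let $|\rho-\sigma|\leqslant K$. For $s_1,s_2$ between $\rho$ and $\sigma$, (5.6) and (5.9) give

$$(\dot P(s_1),\dot X(s_2))=\chi^2e^{-s_1}|\dot a(\sigma)|^2+o(E(\sigma))\geqslant\frac{e^{-K}}{2\beta}E(\sigma).$$

Hence

$$D(\rho,\sigma)=\int_\sigma^\rho\!\!\int_\sigma^{s_2}(\dot P(s_1),\dot X(s_2))\,ds_1\,ds_2\geqslant\frac{e^{-K}}{4\beta}E(\sigma)(\rho-\sigma)^2.$$

By (5.7), the right side of (5.1) is $o(E(\sigma))(\rho-\sigma)^2$, so (5.1) holds.

In the other two cases the right side of (5.1) is $o(\bar E)$, while by (5.8)

$$D(\rho,\sigma)=Y(\rho)-Y(\sigma)+\chi^2e^{-\sigma}\langle\dot a(\sigma),a(\rho)-a(\sigma)\rangle+o(\bar E).$$

Let $\rho\geqslant\sigma+K$. Take $z,R,\lambda$ at $\sigma$, and put $\Delta=z(\rho)-z\geqslant K/(2\lambda)$. Then

$$\langle\dot a(\sigma),a(\rho)-a(\sigma)\rangle=\frac{R\,R(\rho)}\lambda\langle g'(z),g(z+\Delta)\rangle+\frac{KR}{\lambda^2}\big[R-R(\rho)\langle g(z),g(z+\Delta)\rangle\big].$$

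Both terms are non-negative by Lemma 5.2. If $\Delta\leqslant\Delta_0$, then $R(\rho)\geqslant R/2$, and the first term is at least $KR^2/(8\beta\lambda^2)$. If $\Delta\geqslant\Delta_0$, the second is at least $K\Delta_0^2R^2/(4\beta\lambda^2)$. By (5.2) and (5.10), $D\geqslant(2\beta-o(1))\bar E$.

Finally, let $\rho\leqslant\sigma-K$. Since $R/\lambda$ is non-increasing, the last scalar product has modulus at most $2\beta(\sigma-\rho)R^2(\rho)/\lambda^2(\rho)$. By (5.2) and (5.10),

$$D\geqslant\Big[\frac1{4\beta}-2\beta(1+\sigma-\rho)e^{\rho-\sigma}-o(1)\Big]\bar E\geqslant\Big[\frac1{8\beta}-o(1)\Big]\bar E.$$

Thus (5.1) holds for every $t$ once $\lambda_0$ is large enough. At $t=0$ all its terms vanish.

*6. The integrand and the iterates.* Let $F_1(x,t)$ be given by Lemma 5.3, and put $F=F_1+G$. This function has modulus $\delta/L$, its gradient has Lipschitz constant 1, and

$$F_x(X(\sigma),t)=q(\sigma).$$

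The data $X,P,Y$ are continuous in $(\sigma,t)$ and tend to zero uniformly as $\sigma\to\infty$. So $F$ is continuous. Since it is convex and differentiable in $x$, $F_x$ is continuous too. Letting $\sigma\to\infty$, we find $F_x(0,t)=0$, whence $u^*=0$ and $h=0$.

Put $\sigma_n=\ln(e^{\sigma_0}+n\alpha)$ and $u^n=\sum_ia_i(\sigma_n)\psi_i'\in Q$. The corresponding trajectory is $X(\sigma_n)$. Since $\psi_i'(1)=0$,

$$f'(u^n)(t)=\int_t^1q(\sigma_n)\,dt=-\sum_ib_i(\sigma_n)\psi_i'(t)=\frac{u^n(t)-u^{n+1}(t)}\alpha.$$

Thus $u^n$ is exactly the sequence (1.2). The curves occurring in $u^n$ lie in orthogonal planes, so $\|u^n\|=R(\sigma_n)\|\chi\|$. For $n\geqslant1$ we have $\sigma_n/4\leqslant\ln n+\sigma_0$. Now (5.3) gives $\|u^n\|\geqslant c_0e^{-36KJ(n)}$, and the proof is complete.

Combining this with Theorem 3.1, we obtain the answer to our question.

*Corollary 5.1*

Let $\delta$ be a modulus as in (c). Method (1.2) converges strongly for all problems satisfying (a)–(d) with this modulus, in all dimensions and for all admissible steps and initial controls, if and only if (3.1) holds.

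*Notes.* 1. If (3.1) fails, the controls in Theorem 5.1 are uniformly bounded and tend weakly to zero, but their norms are bounded below. Hence no subsequence converges even in measure.

2. The projection is never used in the example, so it applies equally to the gradient method without constraints.

3. Prescribed curves were realized as gradient trajectories of convex functions on $\mathbb R^m$ in [16]. The additional requirements here are that the functional be an integral of the form (1.1) and that its integrand have a given modulus.

4. The integrand in the example depends on $t$ and on the step. We do not know the least possible dimension, or whether the criterion is the same for integrands independent of $t$. Theorems 3.1 and 4.1 say nothing when $B$ is merely continuous or has rank less than $r$.

## 6. The computational aspect

Fix the system, the box, the constant $L$ and the step as in Theorem 5.1, and fix $\nu$ and $\mu$. For the problems covered by Theorem 4.1, the worst behaviour of the error is then $\exp(-\Theta(J(n)))$, up to a constant factor. Here $\Theta$ means that the upper and lower estimates hold with different constants. Some particular moduli, specified for small $\tau$, give the following.

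| Modulus $\delta(\tau)$ | Worst-case error |
|---|---|
| $\tau^2/\kappa$, with $\kappa$ constant | $n^{-\Theta(1/\ln^2\kappa)}$ |
| $\tau^2/\ln(1/\tau)$ | $n^{-\Theta(1/(\ln\ln n)^2)}$ |
| $\tau^2\exp(-\ln^a(1/\tau))$, $0<a<\frac12$ | $\exp(-\Theta(\ln^{1-2a}n))$ |
| the same, with $a=\frac12$ | $(\ln n)^{-\Theta(1)}$ |
| the same with $a>\frac12$, or $\tau^{2+\varepsilon}$ | need not tend to zero |

The first line describes a purely non-linear effect. Let $F$ be a positive definite quadratic form, let $dx/dt=u$ and $x(0)=0$, and let there be no constraints. Then every $u^0\in H^1$ with $u^0(1)=0$ gives the error $O(n^{-1/2})$, whatever the condition number. This is the classical estimate for the Landweber iteration under a source condition [17]. The initial control in Theorem 5.1 satisfies the same condition, yet for a non-quadratic integrand the condition number enters the exponent.

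In every line of the table, $f(u^n)-f^*=O(1/n)$ and the trajectories converge uniformly. Observing the functional and the trajectory alone therefore does not show whether the controls are converging.
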